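# TRUST REGION METHODS FOR PIECEWISE-LINEAR APPROXIMATION WITHOUT DIFFERENTIABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Meyer's trust region theorem for linearly-constrained problems is extended, by a change of approximation, from continuously differentiable convex objectives to all real-valued convex objectives on $\Re^n$. The new algorithm is deterministic and uses only exact function values. Its subproblems are separable piecewise-linear programs with the original constraints and simple bounds.

Let $G$ be a given Lipschitz constant, let $R$ be a given bound on the distance from the initial level set to the solution set, and let $\kappa=GR/\varepsilon\ge2$. Accuracy $\varepsilon$ is reached with $O(\kappa^2)$ linear programs and $O(n\kappa^2\log\kappa)$ function values. The best earlier deterministic bound known to us is quadratic in $n$. For $n$ and $\kappa$ above an absolute constant, every deterministic method is shown to need $\Omega(n\min\{\kappa^2,n\})$ values. The algorithm is therefore optimal within a factor $O(\log\kappa)$ when $\kappa\le\sqrt n$.

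## 1. Introduction

The problem studied here is

$$\text{(NLP)}\qquad \min_x\ f(x)\quad s.t.\quad Ax\le b,$$

where $X:=\{x\mid Ax\le b\}\subset\Re^n$ is nonempty and $f:\Re^n\to\Re$ is convex. Neither differentiability nor separability is assumed, and $f$ is available only through its exact values.

The main theorem of [Meyer 85] concerns a trust region method that interpolates $f$ along the coordinate lines through the current point. It states that all accumulation points are optimal if $f$ is continuously differentiable. One of its acceptance tests uses the gradient, and no rate is given. Its extensions to nondifferentiable terms require formulas for those terms.

Related results have similar restrictions. The method of [Feijoo and Meyer 88] samples $f$ only along translated axes, but assumes differentiability. Those of [Meyer 79] and [Chubanov 16] allow nondifferentiability, but assume separability. [Richtárik and Qian 26] obtain rates for linear models of smooth objectives, and show that their method can fail on a Lipschitz convex objective for every choice of radii. The trust region method of [Liuzzi, et al 19] treats general nonsmooth objectives, with an asymptotic guarantee based on dense sequences of directions.

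Sections 2 and 3 obtain Meyer's conclusion for every convex $f$, keeping the form of his subproblems (Theorem 1). They also bound the work (Theorem 2). Section 4 gives lower bounds. For $\kappa$ between an absolute constant and $\sqrt n$, the numbers of function values compare as follows.

| Result | Type | Function values |
|---|---|---|
| [Shamir 17] | randomized method | $O(n\kappa^2)$ |
| [Protasov 96] | deterministic method | $O(n^2\log n\,\log\kappa)$ |
| **Theorem 2** | deterministic method | $O(n\kappa^2\log\kappa)$ |
| [Kerger 26] | deterministic lower bound, $\kappa$ of order $\sqrt n$ | $\Omega(n^2/\log n)$ |
| **Theorem 3** | deterministic lower bound | $\Omega(n\kappa^2)$ |

The earlier entries are the best known to us. They are quoted from memory, and no proof below depends on them. In this range Theorem 2 gains a factor of order $(n/\kappa^2)\log n$ over Protasov's bound, which remains better for much larger $\kappa$. We do not close the gap of $\log\kappa$ between Theorems 2 and 3. Theorem 4 shows that, for slope tolerances down to $n^{-1/3}$, the logarithm cannot be removed from the construction of a single approximation.

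## 2. Piecewise-linear approximation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean, $\ell_\infty$ and $\ell_1$ norms, and $e^j$ for the $j$-th unit vector. For $\bar x\in X$ let

$$h(d):=f(\bar x+d)-f(\bar x).$$

The approximation in [Meyer 85] is a sum of interpolants of the functions $h(d_je^j)$. It cannot serve for general convex $f$. If $f(x)=\max\{x_1,x_2\}$, $X=[-1,1]^2$ and $\bar x=0$, then every such sum is nonnegative, although $\bar x$ is not optimal.

We continue to interpolate along lines parallel to the axes, but let the lines move. On the first line we locate a point at which the interpolant is almost straight. The second line passes through that point, and is searched on a scale too small to disturb the first slope. The remaining lines are treated in the same way.

Successively smaller coordinate displacements also underlie lexicographic differentiation [Nesterov 05] and discrete gradients [Bagirov, et al 08]. [Lee, et al 18] find an almost linear piece of a convex function by choosing a random point. The new ingredient here is a deterministic search that certifies its accuracy and whose cost can be charged to the slope it finds.

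A *hinge* of a convex function $\varphi:\Re\to\Re$ is a triple $t^-<t^\circ<t^+$. Its *arms* are $[t^-,t^\circ]$ and $[t^\circ,t^+]$. The slopes of the chords over the arms are denoted by $\sigma^-\le\sigma^+$, and $\sigma^+-\sigma^-$ is the *jump*.

**Lemma 1:** Let $\beta,\tau>0$, and let $\varphi$ be convex with $\varphi(\beta/2)\ge\varphi(-\beta/2)$. A hinge in $(-\beta,\beta)$ with $\sigma^-\ge0$ and jump at most $\tau$ can be found from at most

$$7+5\log_2(1+\sigma^-/\tau)$$

values of $\varphi$, including the two at $\pm\beta/2$.

**Pf:** Put $t_0=-\beta/2$ and $t_k=(1-2^{-k})\beta$ for $k\ge1$. Let $\sigma_k$ be the chord slope over $[t_{k-1},t_k]$, so that $0\le\sigma_1\le\sigma_2\le\cdots$. Stop at the first $k\ge1$ with

$$\sigma_{k+1}+\tau\le2(\sigma_k+\tau).$$

Such a $k$ exists because the slopes are bounded. Set $\nu:=\log_2(1+\sigma_k/\tau)$. The earlier failures give $\sigma_k+\tau\ge2^{k-1}\tau$, so $k+2\le\nu+3$ values have been used. The hinge $(t_{k-1},t_k,t_{k+1})$ has jump at most $\sigma_k+\tau=2^\nu\tau$.

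While the jump exceeds $\tau$, divide the right arm into five equal parts, using four new values. Their slopes $s_1\le\dots\le s_5$ have mean $\sigma^+$, and $s_1\ge\sigma^-$. If $J$ is the least of the differences $s_{l+1}-s_l$, then

$$\sigma^+\ge s_1+\tfrac15(1+2+3+4)J\ge\sigma^-+2J.$$

Pass to a hinge with jump $J$. The jump is at least halved, and the left slope does not decrease. At most $\nu+1$ such rounds are needed. The total is at most $5\nu+7$ values, and the final left slope is at least $\sigma_k$. ∎

The next lemma joins $n$ hinges into an estimate valid on the whole space.

**Lemma 2:** Given $x\in\Re^n$ and $\alpha,\eta,\zeta>0$, a deterministic procedure using values of $f$ within distance $\alpha$ of $x$ finds a vector $g$ such that

$$f(u)\ge f(x)+g\cdot(u-x)-\eta|u-x|-\zeta\qquad\text{for all }u\in\Re^n.\tag{1}$$

If all subgradients at points within distance $\alpha$ of $x$ have Euclidean norm at most $G$, then $|g|\le G+\eta$, and the number of values used is at most

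$$9n+1+5n\log_2(3+2G/\eta).$$

The procedure does not require $G$.

**Pf:** Use $2n+1$ values to compute $M:=\max_{j,\pm}f(x\pm\alpha e^j)-f(x)$, and put $\Gamma:=\eta+4M/\alpha$. By convexity, $|f(y)-f(x)|\le M$ whenever $\|y-x\|_1\le\alpha$.

Let $U:=\{y\mid\|y-x\|_1\le\alpha/2\}$. For $y\in U$ and $p\in\partial f(y)$, the subgradient inequalities at $y\pm(\alpha/2)e^j$ give $\|p\|\le\Gamma$. If also $y'\in U$ and $p'\in\partial f(y')$, then

$$f(y')-f(y)-p\cdot(y'-y)\le(p'-p)\cdot(y'-y)\le2\Gamma\|y'-y\|_1.$$

Consequently

$$f(u)\ge f(y')+p\cdot(u-y')-2\Gamma\|y'-y\|_1\qquad\text{for all }u.\tag{2}$$

Set $\tau:=\eta/(2\sqrt n)$, $y^0:=x$ and $\beta_1:=\min\{\alpha/4,\zeta/(4\Gamma)\}$. For $j=1,\dots,n$, choose a sign $\epsilon_j$ so that Lemma 1 applies to $\varphi(t)=f(y^{j-1}+t\epsilon_je^j)$ with $\beta=\beta_j$. Let the resulting hinge have middle point $t_j^\circ$, slopes $\sigma_j^\pm$, and shorter arm of length $\omega_j$. Define

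$$y^j:=y^{j-1}+t_j^\circ\epsilon_je^j,\qquad g_j:=\epsilon_j\sigma_j^-,\qquad \beta_{j+1}:=\min\{\beta_j/2,\ \tau\omega_j/(4\Gamma)\}.$$

All $y^j$ lie in $U$, and $\|y^n-y^j\|_1\le2\beta_{j+1}$ for $0\le j\le n$.

Fix $p\in\partial f(y^n)$. For $j\geq1$, apply (2) with $y=y^n$, $y'=y^j$, and $u$ equal to each end point of the $j$-th hinge. The error term is at most $\tau\omega_j$. Dividing by the arm lengths gives

$$\sigma_j^--\tau\le\epsilon_jp_j\le\sigma_j^++\tau\le\sigma_j^-+2\tau.$$

Thus $|p-g|\le2\tau\sqrt n=\eta$, and in particular $|g|\le G+\eta$. Inequality (2) with $y'=x$ now yields (1), since $4\Gamma\beta_1\le\zeta$.

By Lemma 1 and concavity of the logarithm, the $n$ searches use at most

$$7n+5\sum_j\log_2\Big(1+\frac{|g_j|}{\tau}\Big)\le7n+5n\log_2\Big(1+\frac{|g|}{\tau\sqrt n}\Big)\le7n+5n\log_2\Big(3+\frac{2G}\eta\Big)$$

values. ∎

We now fix $\bar x\in X$, a *trust region parameter* $\alpha>0$, and a *target decrease* $\delta>0$. For a displacement $d$, apply Lemma 2 at $\bar x+d$ with

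$$\eta=\frac{\delta}{4(\alpha+|d|)},\qquad\zeta=\frac\delta4,$$

and define the *cut* $c_d(u):=h(d)+g\cdot(u-d)$. By (1),

$$c_d(u)\le h(u)+\delta/2\qquad\text{if }|u|\le\alpha.\tag{3}$$

Cuts will be averaged, because taking their maximum would destroy separability. This device comes from aggregate subgradient methods [Kiwiel 83] and dual averaging [Nesterov 09], and the proof of Lemma 4 follows the latter. Given $d^0=0,d^1,\dots,d^{k-1}$, let

$$S_k:=\frac{k(k+1)}2,\qquad\bar c_k:=\frac1{S_k}\sum_{l=1}^k l\,c_{d^{l-1}}.$$

Divide $[-\alpha,\alpha]$ into $2\lceil\sqrt{nk}\rceil$ equal segments. Let $Q_k(d)$ be the sum of the piecewise-linear interpolants of $\delta d_j^2/\alpha^2$ on this grid. Then $Q_k(0)=0$, and

$$0\le Q_k(d)-\delta|d|^2/\alpha^2\le\delta/(4k)\qquad\text{if }\|d\|\le\alpha.\tag{4}$$

The function $\tilde h_k:=\bar c_k+Q_k$ is separable, convex and piecewise-linear. With $\bar b:=b-A\bar x$, the next trial displacement $d^k$ is any optimal solution of

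$$PL_k(\bar x,\alpha,\delta)\qquad\min_d\ \tilde h_k(d)\quad s.t.\quad Ad\le\bar b,\quad\|d\|\le\alpha.$$

A small predicted decrease certifies approximate optimality.

**Lemma 3:** If $\tilde h_k(d^k)\ge-\delta$, then for every $z\in X$,

$$f(\bar x)-f(z)\le3\delta\max\{1,|z-\bar x|/\alpha\}.$$

**Pf:** If $\bar x+u\in X$ and $|u|\le\alpha$, then (3) and (4) give

$$-\delta\le\tilde h_k(u)\le h(u)+\delta/2+5\delta/4.$$

Hence $h(u)\ge-3\delta$. Take $u=(z-\bar x)/\max\{1,|z-\bar x|/\alpha\}$ and use convexity. ∎

If the trial points keep failing to improve $f$, this certificate must appear.

**Lemma 4:** Let $G$ bound the Euclidean norms of the subgradients within distance $\alpha$ of $\{x\in X\mid\|x-\bar x\|\le\alpha\}$, and put $H:=1+G\alpha/\delta$.

(a) Each cut uses $O(n\log(2H))$ function values.

(b) If $k\ge25H^2$ and $h(d^l)>-\delta/2$ for $1\le l<k$, then $\tilde h_k(d^k)\ge-\delta$.

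**Pf:** Rescale the variables and the objective so that $\alpha=\delta=1$. By Lemma 2, every cut has a gradient of norm at most $G+1/4\le H$.

(a) Since $\bar c_l(d^l)+|d^l|^2\le\tilde h_l(0)=\bar c_l(0)$, we have $|d^l|\le H$. Every cut is therefore computed with $1/\eta\le8H$, and Lemma 2 gives the bound.

(b) Let $D$ be the common feasible set of the subproblems. Let $V_l$ be the minimum of $\bar c_l(u)+|u|^2$ over $D$, attained at $u^l$. Then

$$\bar c_l(u)+|u|^2\ge V_l+|u-u^l|^2\qquad(u\in D).\tag{5}$$

By (4), $\bar c_l(d^l)+|d^l|^2\le\tilde h_l(u^l)\le V_l+1/(4l)$. Hence $|d^l-u^l|\le1/(2\sqrt l)$.

Take $l<k$ and $u\in D$, and put $t=|u-u^l|$. From (5) and $h(d^l)>-1/2$,

$$S_{l+1}\big(\bar c_{l+1}(u)+|u|^2\big)\ge S_l(V_l+t^2)-(l+1)\Big(\frac12+Ht+\frac H{2\sqrt l}\Big).$$

Now $S_lt^2-(l+1)Ht\ge-(l+1)H^2/(2l)\ge-H^2$, and $(l+1)/(2\sqrt l)\le\sqrt l$. Therefore

$$S_{l+1}V_{l+1}\ge S_lV_l-(l+1)/2-H^2-H\sqrt l.$$

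Also $V_1\ge-H^2/4$, because $\bar c_1(0)=0$. Summation gives $S_kV_k\ge-S_k/2-kH^2-k^{3/2}H$. It follows that

$$\tilde h_k(d^k)\ge V_k\ge-\frac12-\frac{2H^2}k-\frac{2H}{\sqrt k}\ge-\frac12-\frac2{25}-\frac25>-1.\qquad∎$$

## 3. A piecewise-linear trust region algorithm

Like Algorithm PLTR of [Meyer 85], the method below tests both the actual and the predicted decrease. The two methods respond differently to a poor prediction. PLTR shrinks the trust region, which need not help at a kink. Here the region is kept, and the rejected point is used to correct the approximation.

**Algorithm NPLTR**

(0) Choose $x^0\in X$ and positive scalars $\alpha$ and $\delta_0$. Set $i=0$.

(1) Set $\bar x=x^i$, $\delta=\delta_i$, $d^0=0$ and $k=1$.

(2) Compute the cut at $d^{k-1}$, and solve $PL_k(\bar x,\alpha,\delta)$ to obtain $d^k$.

(3) (*Move*) If $h(d^k)\le-\delta/2$, set $x^{i+1}=x^i+d^k$ and $\delta_{i+1}=\delta_i$. Increase $i$ by one and go to (1).

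(4) (*Reduction*) Otherwise, if $\tilde h_k(d^k)\ge-\delta$, set $x^{i+1}=x^i$ and $\delta_{i+1}=\delta_i/2$. Increase $i$ by one and go to (1).

(5) Otherwise, increase $k$ by one and go to (2). ∎

The first theorem needs no problem constants, no boundedness assumption, and no optimal solution.

**Theorem 1:** Let $f:\Re^n\to\Re$ be convex. For any $x^0\in X$ and $\alpha,\delta_0>0$, each iteration of NPLTR uses finitely many function values and linear programs, and

$$f(x^i)\downarrow\inf_Xf.$$

In particular, every accumulation point of $\{x^i\}$ solves (NLP).

**Pf:** The subgradients of $f$ are bounded on bounded sets, so each iteration is finite by Lemma 4. The iterates are feasible and their values are nonincreasing. If these values tend to $-\infty$, the stated limit holds. Assume that they are bounded below.

The sum of $\delta_i$ over the moves is finite, since a move lowers $f$ by at least $\delta_i/2$. The sum over the reductions is at most $2\delta_0$. Thus $\{\delta_i\}$ is nonincreasing and summable, which implies $i\delta_i\to0$. In particular, there are infinitely many reductions.

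Fix $z\in X$. Since $|x^i-x^0|\le i\alpha\sqrt n$, Lemma 3 gives at every reduction

$$f(x^i)-f(z)\le3\delta_i\big(1+|z-x^0|/\alpha+i\sqrt n\big).$$

The right side tends to zero, so $\lim f(x^i)\le f(z)$. The last assertion follows from continuity of $f$ and closedness of $X$. ∎

**Theorem 2:** Let $f:\Re^n\to\Re$ be convex and let $G,R>0$. Suppose that

(i) every $x\in X$ with $f(x)\le f(x^0)$ is within Euclidean distance $R$ of an optimal solution, and

(ii) all subgradients at points within distance $R$ of $X$ have Euclidean norm at most $G$.

Run NPLTR with $\alpha=R$ and $\delta_0=GR$. For every $\varepsilon>0$ with $\kappa:=GR/\varepsilon\ge2$, an iterate satisfying $f(x^i)-\min_Xf\le\varepsilon$ is obtained after

$$O(\kappa^2)\ \text{ linear programs}\qquad\text{and}\qquad O(n\kappa^2\log\kappa)\ \text{ function values}.$$

The implied constants are absolute.

**Pf:** Put $\Delta_i:=f(x^i)-\min_Xf$. Initially $\Delta_0\le GR=\delta_0$. At a reduction, Lemma 3 and (i) give $\Delta_i\le3\delta_i=6\delta_{i+1}$. Hence $\Delta_i\le6\delta_i$ for all $i$. Each value of $\delta$ is therefore used in at most twelve moves and one reduction.

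As long as $\Delta_i>\varepsilon$, we have $\delta_i=2^{-l}GR$ for an integer $l\ge0$ with $2^l<6\kappa$. For such an iteration $H=1+2^l\le2^{l+1}$, so Lemma 4(b) limits it to $100\cdot4^l$ linear programs. Summing over $l$ gives $O(\kappa^2)$. Each linear program is accompanied by one cut and one trial value, and these cost $O(n\log\kappa)$ values by Lemma 4(a). ∎

Meyer's original step may be retained as a first attempt. In step (1), solve his two-segment subproblem with any radius at most $\alpha$, and count its solution as a move if it lowers $f$ by at least $\delta/2$. This adds one linear program and $O(n)$ values per iteration, and both proofs remain valid.

## 4. Lower bounds on the number of function values

This section applies to all deterministic procedures that learn about $f$ only from exact values. They may sample anywhere and perform unlimited computation.

We choose the answers adaptively and fix the function afterwards. The use of a maximum of affine functions with undetermined slopes, of volume quantiles, and of mean width follows our recollection of [Kerger 26]. In the construction below each answer creates a *new* affine piece, so every set of undetermined slopes keeps positive volume.

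Write points as $y=(x,z)\in\Re^m\times\Re^N$. Let $B$ be the unit ball of $\Re^N$, with volume normalized so that $\operatorname{vol}B=1$. Put

$$a^i:=e^i-\tfrac1m(1,\dots,1)\in\Re^m\qquad(i=1,\dots,m).$$

**Lemma 5:** Let $T\ge2$ and $0<\lambda\le1/2$. For any deterministic procedure requesting $T$ values, there are answers $v_k\ge0$, labels $i(k)\in\{1,\dots,m\}$, and compact convex sets $C_k\subset B$ $(k=1,\dots,T)$ with the following properties.

(a) If $T_i$ is the number of indices with label $i$, then

$$\operatorname{vol}C_k\ge\lambda^{T_{i(k)}}(1-\lambda)^T/(4T).$$

(b) For every choice of $w^k\in C_k$, there are $\gamma_k\le0$ such that

$$F(x,z):=\max_k\{a^{i(k)}\cdot x+w^k\cdot z+\gamma_k\}$$

agrees with all $T$ answers.

**Pf:** A *family* consists of a label $i$, a compact convex set $C\subset B$, and the functions

$$L_w(x,z)=a^i\cdot x+w\cdot z+\gamma(w)\qquad(w\in C),$$

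where $\gamma$ is affine and nonpositive on $C$. We maintain the property that no member of any family exceeds an earlier answer at the corresponding point.

Start with $m$ *reserve* families, one for each label, having $C=B$ and $\gamma=0$. The *allowance* of a reserve is $1/(4T)$. The allowance of any other family is $\lambda$ times its current volume.

When the value at $y$ is requested, choose for each family a quantile $q$ such that

$$\operatorname{vol}\{w\in C\mid L_w(y)>q\}\le\text{allowance}\le\operatorname{vol}\{w\in C\mid L_w(y)\ge q\}.$$

Answer with the largest of these quantiles, $v$. From one family attaining it, form a *child* with the same label, the set $\{w\in C\mid L_w(y)\ge v\}$, and the functions $L_w-(L_w(y)-v)$. Then delete from each old family all $w$ with $L_w(y)>v$.

Each member of the child equals $v$ at $y$ and lies on or below the function it came from. The maintained property therefore persists, and the intercepts remain nonpositive. Every old family loses at most its allowance, so the reserves always have volume at least $3/4$.

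To see that $v\ge0$, choose $i$ with $a^i\cdot x\ge0$, which is possible since $\sum_ia^i=0$. In reserve $i$, the slopes with $w\cdot z\ge0$ have volume at least $1/4>1/(4T)$. Its quantile is thus nonnegative.

Let $C_k$ be the final set of the child formed at request $k$, and let $i(k)$ be its label. Its members equal $v_k$ at the $k$-th point and exceed no answer, which proves (b).

For (a), follow the line of descent from a reserve to $C_k$. The first child has initial volume at least $1/(4T)$. Each further passage to a child retains a fraction at least $\lambda$, and there are fewer than $T_{i(k)}$ such passages. Every other request retains a fraction at least $1-\lambda$. ∎

We use two standard facts about a standard Gaussian vector $\xi\in\Re^N$; see [Artstein-Avidan, et al 15]. Urysohn's inequality states that a nonempty compact convex set $C$ satisfies

$$E\max_{w\in C}w\cdot\xi\ge(\operatorname{vol}C)^{1/N}E|\xi|.$$

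Gaussian concentration states that $P\{\psi(\xi)\le E\psi(\xi)-t\}\le e^{-t^2/2}$ for every 1-Lipschitz $\psi$ and $t>0$.

**Lemma 6:** Let $C_1,\dots,C_T\subset B$ be nonempty compact convex sets, and let $r>0$ satisfy $r^2N\ge288\ln(8T)$. There is a $u\in B$ such that, for each choice of sign and every $k$,

$$\min_{w\in C_k}w\cdot(\pm u)\le\begin{cases}-r/8&\text{if }\operatorname{vol}C_k\ge r^N,\\ r/24&\text{otherwise.}\end{cases}$$

**Pf:** The functions $\psi_k(\xi):=\max_{w\in C_k}w\cdot\xi$ are 1-Lipschitz and have nonnegative means. Since $E|\xi|\ge\sqrt N/2$, the mean is at least $r\sqrt N/2$ when $\operatorname{vol}C_k\ge r^N$.

Each of the $2T$ inequalities $\psi_k(\pm\xi)\ge E\psi_k-r\sqrt N/12$ fails with probability at most $1/(8T)$. The inequality $|\xi|\le2\sqrt N$ fails with probability at most $1/4$. Some $\xi$ therefore satisfies all of them, and $u=\xi/(2\sqrt N)$ has the required properties. ∎

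**Theorem 3:** There are absolute constants $c_0,K_0>0$ with the following property. Let $n\ge K_0$ and $\kappa=GR/\varepsilon\ge K_0$. Suppose that a deterministic procedure returns an $\varepsilon$-optimal point for every $f$ satisfying the hypotheses of Theorem 2 with $X=\Re^n$ and $x^0=0$. Then for some such $f$ it uses at least

$$c_0\,n\min\{\kappa^2,n\}$$

function values.

**Pf:** By scaling, assume $G=R=\sqrt2$, so that $\varepsilon=2/\kappa$. Let $m$ be the largest even integer strictly below $\min\{\kappa^2/16,n/2\}$. Set

$$N=n-m,\qquad T=\lfloor Nm/16\rfloor,\qquad\lambda=1/m,\qquad r=m^{-1/4},\qquad s=m^{-1/2}.$$

Then $N\ge m$ and $\varepsilon<s/2$. Taking $K_0$ large makes $m$ as large as is needed below.

Suppose that the procedure always uses fewer than $T$ values. Treat its output as one more request, pad the requests to $T$, and apply Lemma 5.

Let $I$ consist of $m/2$ labels with the smallest counts $T_i$. For $i\in I$ we have $T_i\le2T/m\le N/8$. Since $1-\lambda\ge e^{-2\lambda}$, every $C_k$ with label in $I$ satisfies

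$$\operatorname{vol}C_k\ge m^{-N/8}e^{-N/8}N^{-2}\ge m^{-N/4}=r^N.$$

Moreover $r^2N\ge\sqrt N\ge288\ln(8T)$, because $8T\le N^2$ and $N$ is large. Take $u$ from Lemma 6, choose $w^k\in C_k$ minimizing $w\cdot u$, and form $F$ as in Lemma 5(b).

Define $y^*=(x^*,z^*)$ by

$$x_i^*=s\quad(i\in I),\qquad x_i^*=-s\quad(i\notin I),\qquad z^*=(12s/r)u.$$

Then $a^i\cdot x^*=x_i^*$ and $|y^*|^2\le1+144/\sqrt m\le2$. Along the displacement $y^*$, an affine piece of $F$ changes by at most $s-3s/2$ if its label is in $I$. Otherwise it changes by at most $-s+s/2$. Hence

$$F(y+y^*)\le F(y)-s/2\qquad\text{for all }y.$$

Let $f:=\max\{F,-s/2\}$. This function is convex and $\sqrt2$-Lipschitz, and $f(0)\le0$. Whenever $f(y)\le0$, the point $y+y^*$ attains the minimum value $-s/2$. Thus (i) and (ii) hold.

All answers are nonnegative, so $f$ agrees with them. The output therefore has error at least $s/2>\varepsilon$, a contradiction. Finally, $T\ge c_0n\min\{\kappa^2,n\}$ for an absolute $c_0>0$. ∎

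The same construction shows that the count in Lemma 2 has the optimal order.

**Theorem 4:** There are absolute constants $c_1,K_1>0$ with the following property. Let $n\ge K_1$ and $n^{-1/3}\le\eta\le1/K_1$. Suppose that a deterministic procedure returns, for every 1-Lipschitz convex $f$, a vector $g$ satisfying (1) with $x=0$ and $\zeta=\eta$. Then for some such $f$ it uses at least $c_1n\log(1/\eta)$ values.

**Pf:** Take $m=1$, so that $a^1=0$, and set

$$N=n-1,\qquad\lambda=1/2,\qquad r=17\eta,\qquad T=\lfloor(N/4)\log_2(1/r)\rfloor.$$

For $K_1$ large we have $T\ge2$, $T\ge c_1n\log(1/\eta)$ and $r^2N\ge288\ln(8T)$.

Suppose that fewer than $T$ values suffice. Add a request at the origin, pad the requests to $T$, and apply Lemma 5. Every $C_k$ has volume at least $4^{-T}/(4T)\ge16^{-T}\ge r^N$.

Let $g$ be the output, and take $u$ from Lemma 6 with its sign chosen so that $g\cdot(0,u)\ge0$. Choose $w^k\in C_k$ minimizing $w\cdot u$. The resulting $F$ is 1-Lipschitz and agrees with the answers. It satisfies $F(0)\ge0$ and $F(0,u)\le-r/8<-2\eta$, contrary to (1). ∎

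## 5. Computational Aspects

The usual substitution of one bounded variable per segment turns $PL_k$ into a linear program whose columns are copies of the columns of $A$. No rows are added as cuts accumulate, and only their average is stored. Network constraints therefore give linear network subproblems, and constraints that split into blocks give independent subproblems. Under the hypotheses of Theorem 2, each variable has $O(\kappa\sqrt n)$ segments.

The exactness of function values is a real restriction. The search interval in Lemma 2 can shrink by a factor polynomial in $n\kappa$ at each coordinate. Distinguishing the sample points may thus take on the order of $n\log(n\kappa)$ digits, and we make no claim for noisy values.

Very small spacings can be avoided at the cost of more values. Suppose that $f$ has a known global Lipschitz constant $G\ge\eta$, and put

$$\mu=2G^2/\zeta,\qquad t=\eta/(4\mu\sqrt n).$$

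Starting from $y=x$, move to a neighbor $y\pm te^j$ as long as some such move raises $f(y)-\mu|y-x|^2$ by at least $\mu t^2$. The total rise is at most $G^2/(4\mu)$, so there are at most $4nG^2/\eta^2$ moves. The rise is nonnegative, so $|y-x|\le G/\mu$ throughout.

At the final point, adding the two failed tests for coordinate $j$ shows that the hinge $(-t,0,t)$ in that coordinate has jump less than $4\mu t=\eta/\sqrt n$. The vector $g$ of right slopes is then within $\eta$ of every subgradient at $y$. Since $2G|y-x|\le\zeta$, inequality (1) follows, and $|g|\le G+\eta$. This variant reads its slopes from Meyer's own two-segment approximation, built at a displaced center. It needs $O(n^2G^2/\eta^2)$ values per cut, and preserves Theorem 1 and the bound on linear programs in Theorem 2.

## References

S. Artstein-Avidan, A. Giannopoulos and V. D. Milman: *Asymptotic Geometric Analysis, Part I*, American Mathematical Society, 2015.

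A. M. Bagirov, B. Karasözen and M. Sezer: "Discrete gradient method: derivative-free method for nonsmooth optimization", *Journal of Optimization Theory and Applications*, 137, 317-334, 2008.

S. Chubanov: "A polynomial-time descent method for separable convex optimization problems with linear constraints", *SIAM Journal on Optimization*, 26, 856-889, 2016.

B. Feijoo and R. R. Meyer: "Piecewise-linear approximation methods for nonseparable convex optimization", *Management Science*, 34, 411-419, 1988.

P. Kerger: "Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values", preprint, 2026.

K. C. Kiwiel: "An aggregate subgradient method for nonsmooth convex minimization", *Mathematical Programming*, 27, 320-341, 1983.

Y. T. Lee, A. Sidford and S. S. Vempala: "Efficient convex optimization with membership oracles", *Conference on Learning Theory*, 2018; arXiv:1706.07357.

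G. Liuzzi, S. Lucidi, F. Rinaldi and L. N. Vicente: "Trust-region methods for the derivative-free optimization of nonsmooth black-box functions", *SIAM Journal on Optimization*, 29, 3012-3035, 2019.

R. R. Meyer: "Two-segment separable programming", *Management Science*, 25, 385-395, 1979.

R. R. Meyer: "Trust region methods for piecewise-linear approximation", University of Wisconsin Computer Sciences Technical Report #626, 1985.

Yu. Nesterov: "Lexicographic differentiation of nonsmooth functions", *Mathematical Programming*, 104, 669-700, 2005.

Yu. Nesterov: "Primal-dual subgradient methods for convex problems", *Mathematical Programming*, 120, 221-259, 2009.

V. Yu. Protasov: "Algorithms for approximate calculation of the minimum of a convex function from its values", *Mathematical Notes*, 59, 69-74, 1996.

P. Richtárik and X. Qian: "Broximal gradient descent in general norms: convergence without Fejér monotonicity", arXiv:2611.24645, 2026.

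O. Shamir: "An optimal algorithm for bandit and zero-order convex optimization with two-point feedback", *Journal of Machine Learning Research*, 18(52), 1-11, 2017.
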